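\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dom}{\mathbf{dom}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\body}{\mathit{body}}
\newcommand{\head}{\mathit{head}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Multi-Round Parallel-Correctness and the Load Exponent\\ of Positive Plans for Conjunctive Queries}
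\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution policy routes each fact without looking at the rest of the database. We determine how well such instance-independent evaluation can balance the load when any number of rounds is allowed. We consider \emph{positive plans}: nodes derive arbitrary messages by negation-free rules, a policy fixed in advance (possibly at random) routes them, and the output must be correct on every instance. The load counts the facts and messages that a node sends or receives. For every fixed conjunctive query, with projections and self-joins allowed, we identify an exponent $\mu$ with the following property. For $p$ nodes and $m$ facts, where $m$ is at least a fixed power of $p$, every plan has worst-case load $\tilde\Omega(m/p^{1/\mu})$, while for every $\nu>\mu$ a randomized plan with constantly many rounds has load $\tilde O(m/p^{1/\nu})$. The exponent is defined by an extremal problem on codes and never lies strictly between $1$ and $2$. For self-join-free $k$-cycles and $k$-cliques, $k\ge3$, it equals $2k/3$ and $(k+1)/2$. In particular, positive plans need load $\tilde\Theta(m/p^{1/2})$ to detect a triangle, whereas algorithms that count frequencies list all triangles with load $\tilde O(m/p^{2/3})$.
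\end{abstract}

\section{Introduction}

In the massively parallel communication model (MPC), a query is evaluated on $m$ facts by $p$ nodes, and the main cost besides the number of rounds is the \emph{load}, the amount of communication at the busiest node~\cite{BKS13}. The basic algorithm in this model is Hypercube~\cite{AU10,BKS14}. It hashes the values of each fact and routes the fact according to these hash values alone.

Ameloot, Geck, Ketsman, Neven and Schwentick~\cite{AGKNS} proposed to study all algorithms of this kind at once. They consider arbitrary \emph{distribution policies}, that is, fixed maps from facts to sets of nodes. They prove that a conjunctive query is evaluated correctly in one round on every instance, or is \emph{parallel-correct}, exactly when the facts of each minimal valuation meet at some node. The framework has been extended to several rounds by letting the nodes run Datalog rules and routing the derived facts by a policy as well~\cite{KAK18,NSSV19}. This work is mainly about deciding whether a given policy is correct. It leaves open how good the best correct policy is.

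The known worst-case optimal algorithms do not settle that question. They exist for cycles, cliques and Loomis--Whitney joins~\cite{KBS16}, for joins of binary relations~\cite{KST22} and for acyclic joins~\cite{Hu21}; see \cite{FFK26} for a recent algorithm for all joins. All of these count frequencies and treat heavy and light values differently, so the route of a fact depends on the instance. Moreover, the accompanying lower bounds count output tuples, and therefore say nothing about Boolean queries. For unrestricted MPC algorithms, strong lower bounds on Boolean problems would imply new circuit lower bounds~\cite{RVW18}.

In this paper, we answer the question for \emph{positive plans}. Such a plan equips each node with an arbitrary set of ground negation-free rules, and routes input facts and derived messages by a distribution policy. Messages can have any meaning, local computation is free, and the number of rounds is unbounded. This covers policy-based evaluation of positive relational algebra and of Datalog, with arbitrary built-in predicates and hash functions. As in~\cite{AGKNS}, a plan has to be correct on all instances. Its load counts what a node sends and what it receives.

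We associate a number $\mu(\Q)$ with every conjunctive query $\Q$. Our main result, Theorem~\ref{thm:main}, states that if $m$ is at least a fixed power of $p$, then
\begin{itemize}
\item every positive plan for $\Q$ has worst-case load $\tilde\Omega(m/p^{1/\mu(\Q)})$, even if it is randomized; and
\item for every $\nu>\mu(\Q)$, a randomized positive plan with constantly many rounds has load $\tilde O(m/p^{1/\nu})$.
\end{itemize}
The number $\mu(\Q)$ is obtained by cutting the minimized query along separators that lie inside atoms, and solving an extremal problem on codes for each piece. We have no algorithm that computes it in general, but we determine it for the standard cyclic families, where the bounds then match up to polylogarithmic factors. In the following table, $k\ge3$ is the number of variables, the queries have no self-joins, and an entry $e$ stands for load $\tilde\Theta(m/p^{1/e})$.

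\begin{center}
\begin{tabular}{l|ccc}
 & cycle & clique & Loomis--Whitney\\\hline
general algorithms, full query, $O(1)$ rounds \cite{KBS16} & $k/2$ & $k/2$ & $k/(k-1)$\\
positive plans, any head, any number of rounds & $2k/3$ & $(k+1)/2$ & $2$
\end{tabular}
\end{center}

Thus no number of rounds lets a positive plan match the algorithms that count. Additional rounds do help, though: in one round, the full $k$-clique query has exponent $k-1$ even when the heavy values are known~\cite{KBS16}. We also obtain a dichotomy. In the above range of $m$, every conjunctive query either has a positive plan with load $\tilde O(m/p)$, or all its positive plans have load $\tilde\Omega(m/\sqrt p)$.

The lower bound rests on a multi-round counterpart of the meeting condition of~\cite{AGKNS}. We show that each message of a correct plan can be regarded as being about polylogarithmically many data values, in such a way that valuations are assembled along tree decompositions. For monotone arithmetic circuits, decompositions can be read off parse trees~\cite{KPR}. Under set semantics, where a derivation may use facts repeatedly, that argument is not available. We use instead the sunflower closures and random colourings of Razborov~\cite{Raz85} and Alon and Boppana~\cite{AB87}, and obtain the colours from Rosati's finite chase~\cite{Ros11,BGO14}.

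For the upper bound, each node is made responsible for a carefully chosen set of cells of a large hypercube. Sending it all facts of these cells could overload it. We show that constantly many rounds of a semijoin-like filter remove the excess, without ever identifying a heavy value. The analysis uses the deletion lemma of R\"odl and Ruci\'nski~\cite{RR95,JR04}.

\bigskip\noindent
{\bf Outline.} Section~\ref{sec:defs} defines the model. Section~\ref{sec:pc} proves the meeting condition, and Section~\ref{sec:load} the bounds on the load. Section~\ref{sec:families} computes the exponent for families of queries. Section~\ref{sec:concl} lists open problems. The standard tools we cite and some of the proofs are in the appendix.

\section{Definitions}\label{sec:defs}

\paragraph{Queries and instances.}
We fix a finite set $\dom$ of data values. An \emph{instance} is a set of \emph{input facts} over $\dom$. A \emph{conjunctive query} (CQ) $\Q$ consists of an atom $\head$ and a nonempty set $\body$ of atoms. Atoms contain no constants, each body atom contains a variable, each head variable occurs in the body, and the relation name of the head does not. Facts with that name are \emph{output facts}. Unless stated otherwise, ``atom'' means body atom.

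We write $X$ for the set of variables, $k$ for $|X|$, $\ell$ for the number of atoms, and $\alpha$ for their maximum arity. A \emph{tuple on} $S\subseteq X$ is a function with domain $S$. A \emph{valuation} is a map $V:X\to\dom$, and $I_V$ denotes the instance $V(\body)$. Then $\Q(I)=\{V(\head)\mid I_V\subseteq I\}$. The query is \emph{full} if all variables occur in the head and \emph{Boolean} if none does.

A CQ is \emph{minimal} if no equivalent CQ has fewer atoms. Every CQ is equivalent to a minimal one, which is unique up to renaming~\cite{CM77}. Equivalent queries have the same correct plans, so \emph{we assume throughout that $\Q$ is minimal}. Hidden constants may depend on $\Q$ and on the parameter $\nu$, but not on $m$, $p$ or $\dom$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log m$. The \emph{density} of a subset of a finite product set is the fraction of the product that it contains.

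\paragraph{Tree decompositions.}
A \emph{tree decomposition} of $\Q$ is a finite tree with a \emph{bag} $B_v\subseteq X$ at each vertex $v$. Each atom has all its variables in some bag, \emph{so does the head}, and the bags containing any given variable form a subtree. The intersection of two adjacent bags is an \emph{adhesion}. The \emph{traces} on a set $B\subseteq X$ are the nonempty sets $\vars(A)\cap B$, for atoms $A$. The \emph{ports} of a vertex are the traces on its bag and the nonempty adhesions with its neighbours.

\paragraph{Networks, policies, and plans.}
A \emph{network} is a set of $p$ nodes.

\begin{definition}
A \emph{positive plan}, or just \emph{plan}, $\Pi$ consists of
\begin{itemize}
\item a finite set of further symbols, called \emph{messages};
\item a \emph{distribution policy} $P$ that maps each input fact and each message to a set of nodes; and
\item for each node $\kappa$, a set of rules $g\gets f_1,\dots,f_j$ with $j\ge0$. Here $g$ is a message or an output fact, and each $f_i$ is an input fact or a message with $\kappa\in P(f_i)$.
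\end{itemize}
By $\Pi(I)$ we denote the least set that contains $I$ and is closed under all rules. The plan is \emph{parallel-correct} for $\Q$ if, for every instance $I$, the set of output facts in $\Pi(I)$ is $\Q(I)$.
\end{definition}

Rules can be arbitrarily long. They therefore describe every node whose emitted messages and outputs are a monotone function of what it has received. A plan has $r$ \emph{rounds} if input facts can be given level $1$ and messages levels $2,\dots,r$, such that messages are only derived from lower levels. The setting of~\cite{AGKNS} is the case in which there are no messages and the rules are instantiations of $\Q$. A \emph{randomized parallel-correct plan} is a probability distribution over parallel-correct plans on the same network.

\paragraph{Load.}
On instance $I$, node $\kappa$ \emph{receives} $f$ if $f\in\Pi(I)$ and $\kappa\in P(f)$. It \emph{sends} a message $g$ if it has a rule with head $g$ whose body is contained in $\Pi(I)$. It \emph{handles} everything that it receives or sends. The \emph{load} of $\Pi$ on $I$ is the maximum number of input facts and messages handled by a node. Output facts are free. We often use that a node handles on $J\supseteq I$ everything that it handles on $I$.

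A message counts once per node, regardless of its length and of its number of senders and recipients. This only strengthens the lower bound. In the plans we construct, each message has $O(\log|\dom|+\log p)$ bits, one sender and one recipient.

\section{Parallel-Correctness in Many Rounds}\label{sec:pc}

With several rounds, the facts of a minimal valuation need not meet. For instance, a Boolean path query can be evaluated by semijoins, each of which sees only a small part of a valuation. In this section we prove that the parts still have to meet along a tree decomposition. As messages are just symbols, we first have to say which data values they are about.

Fix pairwise disjoint sets $D_x\subseteq\dom$ of size $n\ge2$, for $x\in X$. A valuation or tuple is \emph{sorted} if it maps each of its variables $x$ into $D_x$. Sorted valuations are injective, and hence minimal in the sense of~\cite{AGKNS}. Suppose that each input fact and message $f$ has been assigned a set $\supp(f)$ of values, its \emph{support}. We say that a node \emph{holds} a tuple on instance $I$ if it handles some $f$ whose support contains all values of the tuple.

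\begin{theorem}\label{thm:meet}
Let $\Pi$ be parallel-correct for $\Q$. Let $\cG$ be the set of sorted valuations $V$ for which $\Pi(I_V)$ contains at most $n^2$ messages. There are supports of size $O(\log^k n)$ such that the following holds:
\begin{itemize}
\item[(M)] for every $V\in\cG$ there is a tree decomposition of $\Q$ such that, for each vertex $v$, some node holds on $I_V$ the tuples $V|_S$ for all ports $S$ of $v$.
\end{itemize}
The hidden constant depends only on $\Q$.
\end{theorem}

If (M) fails, we will build an instance on which $\Pi$ produces a wrong answer. It is obtained by colouring the data values. The next two lemmas provide the colours and the colouring, and are proved in Appendix~\ref{app:pc}.

A \emph{shape} is a set $\cS$ of nonempty subsets of $X$. A nonempty set $\fT$ of shapes is \emph{sufficient} if $\Q$ has a tree decomposition in which, for each vertex $v$, there is an $\cS\in\fT$ such that every port of $v$ is contained in a member of $\cS$. Otherwise $\fT$ is \emph{insufficient}. The following lemma is a variant of the known connection between local consistency and tree decompositions, see~\cite{GS17}.

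\begin{lemma}\label{lem:template}
Let $\fT$ be insufficient. There are a finite set $K$ of colours and relations $W_S\subseteq K^S$, for $S\subseteq X$, where $W_\emptyset$ contains the empty tuple, with the following properties. Call $w\in K^X$ an \emph{$\cS$-tuple} if $w|_S\in W_S$ for all $S\in\cS$, and a \emph{solution} if $w|_{\vars(A)}\in W_{\vars(A)}$ for all atoms $A$. Then for every $\cS\in\fT$:
\begin{itemize}
\item[(T1)] for every $S\in\cS\cup\{\emptyset\}$, every tuple in $W_S$ extends to an $\cS$-tuple;
\item[(T2)] there is an $\cS$-tuple $w^{\cS}$ that agrees with no solution on the head variables.
\end{itemize}
\end{lemma}

Let $r\ge2$. A \emph{sunflower} consists of $r$ sorted tuples on the same set $S$ that agree on some $S_0\subsetneq S$ and have pairwise different values at each variable of $S\setminus S_0$. Their common restriction to $S_0$ is the \emph{kernel}. For a set $\cA$ of sorted valuations, $\cl(\cA)$ is the least set of tuples that contains $\cA$ and the kernel of each sunflower it contains. We order tuples by extension. A colouring $\chi:\bigcup_xD_x\to K$ is \emph{good} for $\cA$ if, for every $\tau\in\cl(\cA)$, every $w\in K^X$ that extends $\chi\circ\tau$ equals $\chi\circ V$ for some $V\in\cA$.

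\begin{lemma}\label{lem:closure}
The set $\cl(\cA)$ has at most $2^kk!\,r^k$ minimal elements. A uniformly random colouring fails to be good for $\cA$ with probability at most $(n+1)^k|K|^k\exp(-r/|K|^k)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:meet}]
Let $\mathcal M$ be the set of messages that occur in $\Pi(I_V)$ for some $V\in\cG$. Then $|\mathcal M|\le n^{k+2}$. For each insufficient $\fT$, fix $K$ and $(W_S)$ as in Lemma~\ref{lem:template}. These finitely many objects depend only on $\Q$. We can therefore choose $r=O(\log n)$ such that, for each of them,
\begin{equation}\label{eq:r}
n^{k+2}(n+1)^k\cdot(n+1)^k|K|^k\exp(-r/|K|^k)<|K|^{-k}.
\end{equation}

\emph{Certificates.} For each insufficient $\fT$ we define, in steps, when a sorted tuple \emph{certifies} an input fact or a message. Initially, $V|_{\vars(A)}$ certifies $V(A)$, for all sorted $V$ and all atoms $A$. For $g\in\mathcal M$ and $\cS\in\fT$, let $\cA(g,\cS)$ be the set of sorted valuations $V$ with the following property: in some rule with head $g$, each member of the body is currently certified by $V|_S$ for some $S\in\cS\cup\{\emptyset\}$. As long as it adds something new, we perform the following step.
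\begin{quote}
Choose $g\in\mathcal M$, $\cS\in\fT$, and $\tau\in\cl(\cA(g,\cS))$ whose domain is in $\cS\cup\{\emptyset\}$. Declare that $\tau$ certifies $g$.
\end{quote}
There are at most $n^{k+2}(n+1)^k$ steps. Call a colouring \emph{good} if it is good for the set $\cA(g,\cS)$ used in each step. By Lemma~\ref{lem:closure} and~\eqref{eq:r}, a random colouring is good with probability greater than $1-|K|^{-k}$.

For a colouring $\chi$, define the instance
\[
J_\chi=\{V(A)\mid V\text{ sorted},\ A\in\body,\ \chi\circ V|_{\vars(A)}\in W_{\vars(A)}\}.
\]
We claim that for good $\chi$:
\begin{equation}\label{eq:sound}
\text{if a tuple $\tau$ on $S$ certifies $f$ and $\chi\circ\tau\in W_S$, then $f\in\Pi(J_\chi)$.}
\end{equation}
Initially, this is the definition of $J_\chi$. Consider a step with $g,\cS,\tau$, where $\chi\circ\tau\in W_S$. By (T1), $\chi\circ\tau$ extends to an $\cS$-tuple $w$. As $\chi$ is good, $w=\chi\circ V$ for some $V\in\cA(g,\cS)$. By induction, the body of the corresponding rule lies in $\Pi(J_\chi)$, and hence so does $g$.

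\emph{Supports.} The support of an input fact is the set of its values. The support of $g\in\mathcal M$ consists of the values of all minimal elements of the final sets $\cl(\cA(g,\cS))$, over all insufficient $\fT$ and all $\cS\in\fT$. Other messages have empty support. By Lemma~\ref{lem:closure}, supports have size $O(r^k)$.

\emph{Condition (M).} Let $V\in\cG$. For a node $\kappa$, let $\cS_\kappa$ be the set of nonempty $S$ such that $\kappa$ holds $V|_S$ on $I_V$. Let $\fT$ be the set of all $\cS_\kappa$. If $\fT$ is sufficient, then (M) holds for $V$. Towards a contradiction, assume that $\fT$ is insufficient, and consider its certificates.

We show by induction on derivations that every input fact and message $f\in\Pi(I_V)$ is certified by a restriction of $V$ whose values lie in $\supp(f)$. This is clear for input facts. Suppose that node $\kappa$ derives message $g$. It receives the body of the rule, so the certificates given by the induction hypothesis have their domains in $\cS_\kappa\cup\{\emptyset\}$. Hence $V\in\cA(g,\cS_\kappa)$, and $V$ extends a minimal element $\tau$ of $\cl(\cA(g,\cS_\kappa))$. The values of $\tau$ lie in $\supp(g)$ and $\kappa$ sends $g$. So the domain of $\tau$ is in $\cS_\kappa\cup\{\emptyset\}$, and $\tau$ certifies $g$.

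Some node $\kappa$ derives $V(\head)$ on $I_V$. As before, each member of the body of that rule is certified by $V|_S$ for some $S\in\cS_\kappa\cup\{\emptyset\}$. A random colouring satisfies $\chi\circ V=w^{\cS_\kappa}$ with probability $|K|^{-k}$, so some good colouring $\chi$ does. By~\eqref{eq:sound}, $V(\head)\in\Pi(J_\chi)$. By parallel-correctness, there is a valuation $U$ with $I_U\subseteq J_\chi$ and $U(\head)=V(\head)$.

Define $\theta:X\to X$ by $U(x)\in D_{\theta(x)}$. Then $\theta$ fixes the head and maps atoms to atoms. Since $\Q$ is minimal, $\theta(\body)=\body$, so $\theta$ is a permutation. Thus $V'=U\circ\theta^{-1}$ is sorted, agrees with $V$ on the head, and satisfies $I_{V'}=I_U\subseteq J_\chi$. A fact $V'(A)$ determines both $A$ and $V'|_{\vars(A)}$, because the sets $D_x$ are disjoint. Hence $\chi\circ V'$ is a solution. It agrees with $w^{\cS_\kappa}$ on the head variables, contradicting (T2).
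\end{proof}

\section{Optimal Load}\label{sec:load}

\subsection{The load exponent}

Let $B\subseteq X$ be nonempty. A \emph{face} of $B$ is a nonempty subset of a trace on $B$, and a \emph{facet} is a maximal face. For a face $S$, let
\[
N(S)=\{x\in B\setminus S\mid S\cup\{x\}\text{ is a face}\}.
\]
So $S\cup N(S)$ is the union of the facets that contain $S$, and $N(S)=\emptyset$ if $S$ is a facet.

\begin{definition}\label{def:thin}
Let $\Sigma$ be a finite alphabet and $0<\eps<1$. A nonempty set $C\subseteq\Sigma^B$ is \emph{$\eps$-thin} if, for every face $S$ of $B$ and every $z\in\Sigma^{N(S)}$, the set
\[
C[S,z]=\{c|_S\mid c\in C,\ c|_{N(S)}=z\}
\]
has density at most $\eps$ in $\Sigma^S$. The \emph{rate} of $(C,\eps)$ is the number $\nu$ for which $C$ has density $\eps^\nu$. We let $\mu(B)$ be the infimum of all rates, over all $\Sigma$, $\eps$ and $C$, and put $\mu(\emptyset)=0$.
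\end{definition}

Thus every $\eps$-thin set has density at most $\eps^{\mu(B)}$. Considering a facet shows $\mu(B)\ge1$, and a singleton $C$ shows $\mu(B)\le|B|$. One should think of $C$ as the set of hypercube cells for which a node is responsible. Thinness says that the node needs only an $\eps$-fraction of the tuples on $S$, even if all variables that occur together with $S$ are constant in the instance. For singletons $S$ and $\eps=1/|\Sigma|$, this is the recovery condition of storage codes~\cite{Maz15}.

\begin{example}\label{ex:triangle}
For the body $R(x,y),S(y,z),T(z,x)$ and $B=X$, the set $C=\{000,111\}$ is $\frac12$-thin and has density $\frac14$. Hence $\mu(X)\le2$. A single cell of $\{0,1\}^3$, as used by Hypercube, is also $\frac12$-thin, but has rate $3$.\qed
\end{example}

\begin{definition}
A \emph{hinge decomposition} is a tree decomposition in which every adhesion is contained in the variables of some atom (compare~\cite{GJC94}). The \emph{load exponent} $\mu(\Q)$ is the minimum, over all hinge decompositions of $\Q$, of $\max_v\mu(B_v)$.
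\end{definition}

The single bag $X$ always forms a hinge decomposition. For full queries, $\mu(\Q)=\mu(X)$.

\begin{theorem}\label{thm:main}
Let $\Q$ be a CQ, taken in minimal form, and let $\mu=\mu(\Q)$.
\begin{enumerate}[(a)]
\item Let $m\ge p^{\alpha+1}$ be sufficiently large and $|\dom|\ge m$. For every randomized parallel-correct positive plan for $\Q$ on $p$ nodes, with any number of rounds, there is an instance with at most $m$ facts on which the load is
\[
\Omega\Big(\frac{m}{p^{1/\mu}\log^{k^2}m}\Big)
\]
with probability at least $1/2$.
\item For every $\nu>\mu$ and every $p$, there is a randomized parallel-correct positive plan for $\Q$ on $p$ nodes with $O(1)$ rounds such that, for all $m\ge\max(2,p^{3\alpha+3})$ and every instance with at most $m$ facts, the load is $\tilde O(m/p^{1/\nu})$ with probability at least $1-1/m$. One can take $\nu=\mu$ if the infimum in Definition~\ref{def:thin} is attained for each nonempty bag of some optimal hinge decomposition.
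\end{enumerate}
\end{theorem}

\subsection{Lower bound}

By Theorem~\ref{thm:meet}, the place where the parts of a valuation $V$ meet is already determined on the instance $I_V$. By monotonicity, they meet there on every larger instance. We use several families of larger instances, each of which enforces one of the conditions of Definition~\ref{def:thin}.

Put $\gamma=2^{-k-2}$, $\beta=\gamma^2$, $\delta=\beta/32$ and $q=\lfloor n^{1/\alpha}\rfloor$. A \emph{test} is given by disjoint sets $S,T\subseteq X$ and a number $b\le n$. We write sorted valuations as $(z,y,u)$, with $y$ on $S$, $u$ on $T$, and $z$ on the other variables. The test draws, uniformly and independently,
\begin{itemize}
\item a sorted tuple $z$;
\item a $b$-element set $E_x\subseteq D_x$ for each $x\in S$; and
\item sorted tuples $u_1,\dots,u_q$ on $T$.
\end{itemize}
With $E=\prod_{x\in S}E_x$, its instance is the union of all $I_{(z,y,u_j)}$ for $y\in E$ and $j\le q$. We use the following constantly many tests.
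\begin{enumerate}[(i)]
\item $S=T=\emptyset$. The instance is $I_V$ for a random sorted $V$.
\item $S$ is a minimal set that is contained in no atom, $T=\emptyset$, and $b=\lfloor n^{1/(|S|-1)}\rfloor$. Here $2\le|S|\le\alpha+1$.
\item $S$ is a face of some $B\subseteq X$, $T=B\setminus(S\cup N(S))$, and $b=\lfloor n^{1/|S|}\rfloor$.
\end{enumerate}
Every test instance has at most $\ell n$ facts. In (ii), each atom misses a variable of $S$. In (iii), an atom that contains $S$ is disjoint from $T$ and yields at most $b^{|S|}\le n$ facts, and any other atom yields at most $b^{|S|-1}q\le n$ facts.

Let $\Lambda=O(\log^kn)$, $\Lambda\ge1$, be the bound on supports from Theorem~\ref{thm:meet}, and define
\[
\eps=\Big(\frac{\gamma}{4p}\Big)^{1/\mu},\qquad L=\frac{\eps n}{2^{k+2}\Lambda^k}.
\]

\begin{proposition}\label{prop:tests}
Let $q\ge kp/\beta$. For every parallel-correct plan on $p$ nodes there is a test on which the load exceeds $L$ with probability at least $\delta$.
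\end{proposition}

\begin{proof}
Suppose not. By test (i), at least half of the sorted valuations $V$ have at most $pL\le n^2$ messages in $\Pi(I_V)$, and thus belong to $\cG$. Take the supports of Theorem~\ref{thm:meet}. If the load is at most $L$, then a node holds at most $L\Lambda^k$ tuples on any given set of variables.

Consider the decomposition that (M) provides for $V\in\cG$. If it is not a hinge decomposition, then some node holds $V|_S$ on $I_V$ for a set $S$ as in (ii). Otherwise it has a bag $B$ with $\mu(B)\ge\mu$, and some node holds $V|_S$ on $I_V$ for all faces $S$ of $B$. There are at most $2^{k+1}$ choices of $S$ or $B$. One of them applies to a set $\cG'$ of sorted valuations of density at least $\gamma$.

\medskip\noindent\textbf{Case 1 (a set $S$ as in (ii)).}
In the test for $S$, the expected fraction of $y\in E$ with $(z,y)\in\cG'$ is at least $\gamma$. So the fraction is at least $\gamma/2$ with probability at least $\gamma/2>\delta$. Each such $y$ is held by some node on the test instance. Their number is then at least
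\[
\tfrac\gamma2\,b^{|S|}\ \ge\ \gamma\,2^{-k-1}n^{1+1/\alpha}\ >\ pn/2^{k+2}\ \ge\ pL\Lambda^k ,
\]
so the load exceeds $L$. This is a contradiction.

\medskip\noindent\textbf{Case 2 (a set $B$ with $\mu(B)\ge\mu$).}
For each $V\in\cG'$, choose a node that holds $V|_S$ on $I_V$ for all faces $S$ of $B$, and call it the \emph{home} of $V$. Fix a face $S$ and consider its test (iii). Let $F_\kappa(z)$ be the set of sorted $y$ on $S$ such that, for at least a fraction $\beta/p$ of the sorted $u$ on $T$, the valuation $(z,y,u)$ is in $\cG'$ and has home $\kappa$. Call $z$ \emph{bad} if some $F_\kappa(z)$ has density greater than $\eps$.

We show that, conditioned on a bad $z$, the load exceeds $L$ with probability at least $1/32$. Let $F=F_\kappa(z)$ have density $\varphi>\eps$. The variable $Y_0=|F\cap E|$ has mean $M=\varphi b^{|S|}$. Pairs of tuples that differ in every coordinate contribute at most $M^2$ to $\mathbb E[Y_0^2]$. The remaining pairs contribute at most $Mkb^{|S|-1}$. This is at most $M^2$, because $\varphi b\ge\gamma q/(4p)\ge k$. Hence $\mathbb E[Y_0^2]\le2M^2$.

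Let $Y\le Y_0$ count the $y\in F\cap E$ for which some $(z,y,u_j)$ has home $\kappa$. Since $q\ge p/\beta$, we have $\mathbb E[Y]\ge(1-1/e)M\ge M/2$. By the Paley--Zygmund inequality, with probability at least $1/32$,
\[
Y\ \ge\ M/4\ >\ \eps n/2^{k+2}\ =\ L\Lambda^k .
\]
Node $\kappa$ holds all these $Y$ tuples on the test instance, so the load exceeds $L$.

It follows that the bad $z$ have density less than $32\delta=\beta$. Moreover, the valuations $(z,y,u)\in\cG'$ with $y\notin F_\kappa(z)$, where $\kappa$ is their home, have density at most $p\cdot\beta/p=\beta$. Remove both kinds of valuations from $\cG'$, for every face $S$. The rest has density at least $\gamma-2^{k+1}\beta=\gamma/2$.

By averaging, we can fix a node $\kappa$ and values for the variables outside $B$ such that the remaining valuations with these values and home $\kappa$ form a set $C\subseteq\prod_{x\in B}D_x$ of density at least $\gamma/(2p)$. Identify each $D_x$ with one alphabet of size $n$. For a face $S$, values on $N(S)$ together with the fixed values outside $B$ form a tuple $z$. If a member of $C$ agrees with $z$, then $z$ is not bad and the restriction of that member to $S$ lies in $F_\kappa(z)$. So $C$ is $\eps$-thin, and its density is at most $\eps^{\mu(B)}\le\eps^\mu=\gamma/(4p)$. This is a contradiction.
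\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $I$ be the union of $\lceil1/\delta\rceil$ independent instances from each test. For a suitable $n=\Theta(m)$ we have $|I|\le m$ and $kn\le|\dom|$. Since $p\le m^{1/(\alpha+1)}$, the condition $q\ge kp/\beta$ holds for large $m$. By Proposition~\ref{prop:tests} and monotonicity, every parallel-correct plan has load greater than $L$ on $I$ with probability at least $1-1/e>1/2$. For a randomized plan, averaging yields one fixed instance with this property.
\end{proof}

\begin{remark}
For full queries, Case 2 does not need positivity. With $B=X$, it applies to every algorithm in which the node that outputs a valuation is fixed before the instance is seen, and receives the facts of that valuation. So an algorithm of this kind obeys the bound of Theorem~\ref{thm:main}(a) even if it can count.\qed
\end{remark}

\subsection{Upper bound}

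We first treat a single nonempty bag $B$. The next lemma distributes the cells of a hypercube over the nodes. It is proved in Appendix~\ref{app:load}.

\begin{lemma}\label{lem:cover}
Fix a thin set for $B$ of rate at most $\nu$. For all sufficiently large $p$ there are an alphabet $\Sigma$ of size $p^3$, a number $\eps$ with $1/p\le\eps=O((\log p/p)^{1/\nu})$, and an $\eps$-thin set $C_\kappa\subseteq\Sigma^B$ for each node $\kappa$, such that
\begin{enumerate}[(i)]
\item the sets $C_\kappa$ cover $\Sigma^B$; and
\item for each facet $F$, each tuple in $\Sigma^F$ extends to a member of $C_\kappa$ for at most $6\eps p$ nodes $\kappa$.
\end{enumerate}
\end{lemma}

Let $h_x:\dom\to\Sigma$, for $x\in B$, be independent uniformly random functions. We write $h(t)$ for the result of applying them to a tuple $t$. \emph{With high probability} means with failure probability at most $m^{-c}$, for any prescribed constant $c$. We assume $m\ge p^{3\alpha+3}$.

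Suppose that we want to join relations $R_F$, one on each facet $F$ of $B$, with at most $m$ tuples each. The obvious candidates to be sent to node $\kappa$ are
\[
R^0_{F,\kappa}=\{t\in R_F\mid h(t)\text{ extends to a member of }C_\kappa\}.
\]
By Lemma~\ref{lem:cover}(ii), a node has $O(\eps m)$ candidates on average. On skewed instances, some nodes can have many more. We therefore filter the candidates before they are delivered. A tuple $s$ on a face $S$ is \emph{$j$-viable} for $\kappa$ if there are a cell $c\in C_\kappa$ and, for every facet $F'\supseteq S$, a \emph{witness} $t'\in R^j_{F',\kappa}$ with $t'|_S=s$ and $h(t')=c|_{F'}$. Let
\[
R^{j+1}_{F,\kappa}=\{t\in R^j_{F,\kappa}\mid t|_S\text{ is $j$-viable for $\kappa$, for every face }S\subseteq F\}.
\]
If $a$ is a tuple of the join and $h(a)\in C_\kappa$, then by induction $a|_F\in R^j_{F,\kappa}$ for all $F$ and $j$. So the join is the union, over all $\kappa$, of the joins of the relations $R^\alpha_{F,\kappa}$.

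To bound the size of these relations we use the deletion lemma of R\"odl and Ruci\'nski~\cite{RR95,JR04}, whose short proof we recall. A tuple \emph{avoids} $Z\subseteq\dom$ if none of its values is in $Z$.

\begin{lemma}\label{lem:deletion}
Let $R$ be a set of at most $m$ tuples on a face $S$, let $Y\subseteq\Sigma^S$ have density at most $\eps$, and let $r\ge1$ be an integer. With probability at least $1-2^{-r}$, there is a set $Z$ of at most $\alpha r$ values such that at most $2\eps m$ tuples $s\in R$ avoid $Z$ and satisfy $h(s)\in Y$.
\end{lemma}

\begin{proof}
Count the sequences of $r$ tuples from $R$ that have pairwise disjoint sets of values and all hash into $Y$. By independence, the expected count is at most $(\eps m)^r$. If there is no such $Z$, then every shorter sequence of this kind has more than $2\eps m$ continuations, so the count exceeds $(2\eps m)^r$. Now apply Markov's inequality.
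\end{proof}

\begin{lemma}\label{lem:filter}
With high probability, $|R^\alpha_{F,\kappa}|=\tilde O(\eps m)$ for all $F$ and $\kappa$.
\end{lemma}

\begin{proof}
For each face $S$, let $R_S$ be the projection to $S$ of $R_F$, for some fixed facet $F\supseteq S$. Every viable tuple on $S$ is in $R_S$. Apply Lemma~\ref{lem:deletion} to $R_S$ and $C_\kappa[S,z]$, for all $\kappa$, $S$ and $z\in\Sigma^{N(S)}$. These are at most $2^kp^{3k+1}$ applications, so for some $r=O(\log m)$ they all succeed with high probability. Assume that they do. Fix $\kappa$, and denote the resulting sets by $Z(S,z)$.

Let $Z_0=\emptyset$. Let $Z_{j+1}$ be the union of $Z_j$ and all sets $Z(S,h(u))$, where $S$ is a face and $u$ is a tuple on $N(S)$ with values in $Z_j$. This includes the empty tuple if $N(S)=\emptyset$. Then $|Z_{j+1}|\le|Z_j|+2^k(|Z_j|+1)^k\alpha r$, so $|Z_\alpha|=\tilde O(1)$.

Call $s\in R_S$ \emph{light} if, for some tuple $u$ on $N(S)$ with values in $Z_\alpha$, it avoids $Z(S,h(u))$ and satisfies $h(s)\in C_\kappa[S,h(u)]$. Over all faces, there are at most $2^k(|Z_\alpha|+1)^k\cdot2\eps m=\tilde O(\eps m)$ light tuples. We prove the following by induction on $j=0,\dots,\alpha$.
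\begin{quote}
Let $t\in R^j_{F,\kappa}$, and let $S$ be the set of variables at which $t$ has a value outside $Z_j$. If $|S|>\alpha-j$, then $t|_S$ is a restriction of a light tuple.
\end{quote}
For $j=0$ this is vacuous. For $j\ge1$, the set $S$ is nonempty, and $s=t|_S$ is $(j-1)$-viable. Fix a cell $c$ and witnesses for it.

Suppose first that some witness $t'$ has a value outside $Z_{j-1}$ at a variable outside $S$. The set $S'$ of variables at which $t'$ has a value outside $Z_{j-1}$ then strictly contains $S$. So $|S'|>\alpha-(j-1)$, and the induction hypothesis applies to $t'$. As $t'|_{S'}$ extends $s$, we are done.

Otherwise, define $u$ on $N(S)$ by taking, for each variable, its value in any witness in which it occurs. The values of $u$ lie in $Z_{j-1}$, and $h(u)=c|_{N(S)}$. Hence $h(s)=c|_S\in C_\kappa[S,h(u)]$. Also, $s$ avoids $Z_j\supseteq Z(S,h(u))$. So $s$ is light, which completes the induction.

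For $j=\alpha$ we conclude that each $t\in R^\alpha_{F,\kappa}$ is described by at most one light tuple and, for each variable, either a value in $Z_\alpha$ or the instruction to copy from that tuple. As $\eps m\ge1$, there are $\tilde O(\eps m)$ descriptions.
\end{proof}

It remains to carry out the filter with small load. The candidates for $\kappa$ are not filtered at $\kappa$ but at random nodes, so that only their total number matters.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For bounded $p$ we send all facts to one node. So let $p$ be large and put $L=m/p^{1/\nu}\ge m/p$. Fix an optimal hinge decomposition, contract its empty bags into neighbours, and root it at a bag that contains the head variables. Apply Lemma~\ref{lem:cover} to every bag. In each case $\eps m=\tilde O(L)$.

For an atom $A$, let $R_A$ be the set of tuples $t$ on $\vars(A)$ with $t(A)\in I$. We define relations $J_B$ bottom-up, as in Yannakakis' algorithm~\cite{Yan81}. The \emph{operands} of a bag $B$ are the projections of the $R_A$ to their traces on $B$ and, for each child $B'$, the projection of $J_{B'}$ to $B\cap B'$. The relation $J_B$ is the join of the operands. The projection of the root relation to the head is $\Q(I)$.

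Since adhesions lie inside atoms, every operand has at most $m$ tuples, and its variables lie in a facet of $B$. Every facet $F$ is a trace. Let $R_F$ be an operand on $F$, semijoined with all other operands whose variables lie in $F$. Then $J_B$ is the join of the $R_F$.

We describe the plan in terms of four operations, each using fresh random functions. By the Chernoff bound, the following holds.
\begin{itemize}
\item[($*$)] Let keys have fixed weights, each at most $w$ and with sum $W$. If the keys are assigned to independent random nodes, then with high probability every node gets weight $O(W/p+w\log m)$.
\end{itemize}
In each application, the weight of a key is the number of messages handled for it, and we condition on all random choices other than the assignment in question. A node records a result by a message to itself.

\emph{Storing.} Each input fact is sent to a random node, which computes its projections. To \emph{store} an operand, we assign a random \emph{owner} to each possible tuple $t$. Every node $i$ that has computed $t$ sends $(t,i)$ to the owner. If each node has computed $\tilde O(L)$ tuples, the load is $\tilde O(L)$ by ($*$) with $w=O(p)$. Each node owns $\tilde O(m/p)$ tuples of a stored relation.

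\emph{Semijoins.} To semijoin a stored relation with a stored relation on $S$, the owner $i$ of $t$ sends the question $(t|_S,i)$ to the owner of $t|_S$. That node replies if $t|_S$ is present. Here $w=O(p)$ and $W=O(m)$, so the load is $\tilde O(L)$. This yields the relations $R_F$, whose tuples keep their owners.

\emph{Filtering.} Assign a random \emph{coordinator} to each pair $(S,s)$, where $s$ is a tuple on the face $S$. The owner $i$ of $t\in R_F$ knows for which $\kappa$ we have $t\in R^0_{F,\kappa}$. For $j<\alpha$, whenever it has derived $t\in R^j_{F,\kappa}$, it sends the question
\[
(j,\,S,\,t|_S,\,F,\,h(t),\,\kappa,\,i)
\]
to the coordinator of $(S,t|_S)$, for every face $S\subseteq F$. That $s$ is $j$-viable for $\kappa$ is a monotone condition on the questions its coordinator receives. When it holds, the coordinator replies $(j,S,s,\kappa,i)$ to every node $i$ that has asked about $j,S,s,\kappa$. From the replies for all faces, the owner derives $t\in R^{j+1}_{F,\kappa}$.

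By Lemma~\ref{lem:cover}(ii), each tuple causes $O(\eps p)$ messages. So a node handles $\tilde O(\eps m)$ messages as an owner. For coordinators, $W=O(\eps pm)$ and $w=O(|\Sigma|^\alpha p^2)=O(p^{3\alpha+2})=O(m/p)$. By ($*$), the load is $\tilde O(L)$.

\emph{Joining.} The owners send $R^\alpha_{F,\kappa}$ to $\kappa$. By Lemma~\ref{lem:filter}, the load is $\tilde O(L)$. Node $\kappa$ joins these relations and projects the result, with one rule per join tuple. At the root it projects to the head and produces output facts. Elsewhere it projects to the adhesion with the parent. As the adhesion lies in a facet, this gives $\tilde O(L)$ tuples, which are then stored.

All operations are given by negation-free rules and take constantly many rounds. For every choice of the random functions, the plan outputs exactly $\Q(I)$ on every instance.
\end{proof}

\section{Families of Queries}\label{sec:families}

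Upper bounds on $\mu(B)$ come from explicit thin sets. Lower bounds come from the following lemma.

\begin{lemma}\label{lem:d}
If there is a thin set of rate $\nu$ for $B$, then there is a monotone supermodular function $d$ on the subsets of $B$ with $d(\emptyset)=0$ and $d(B)=\nu$, such that
\begin{itemize}
\item[(D1)] $d(F)\ge1$ for every facet $F$; and
\item[(D2)] $d(Y\cup\{x\})\ge d(Y)+1$ whenever $x\notin Y$ and $N(\{x\})\subseteq Y$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c$ be uniform on the $\eps$-thin set, and put $d(Y)=\big(|Y|\log|\Sigma|-H(c|_Y)\big)/\log(1/\eps)$, where $H$ is Shannon entropy. This function is supermodular because entropy is submodular. It is monotone because one coordinate adds at most $\log|\Sigma|$ to the entropy. Thinness gives $H(c|_S\mid c|_{N(S)})\le\log(\eps|\Sigma|^{|S|})$, that is, $d(S\cup N(S))\ge d(N(S))+1$. For facets this is (D1). For singletons it implies (D2) by supermodularity.
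\end{proof}

\subsection{Queries with linear load}

A CQ is \emph{acyclic} if its body has a tree decomposition, ignoring the head, in which each bag lies inside an atom.

\begin{theorem}\label{thm:dichotomy}
If the minimal CQ $\Q$ is acyclic and some atom contains all head variables, then $\mu(\Q)=1$. Otherwise $\mu(\Q)\ge2$. Under the assumptions of Theorem~\ref{thm:main}, the optimal load of positive plans is $\tilde\Theta(m/p)$ in the first case and $\tilde\Omega(m/\sqrt p)$ in the second.
\end{theorem}

\begin{proof}
The condition says that $\Q$ has a tree decomposition in which each bag lies inside an atom. This is a hinge decomposition. For each of its nonempty bags $B$, the vectors of even weight in $\{0,1\}^B$ form a $\frac12$-thin set of rate $1$.

If the condition fails, then every hinge decomposition has a bag $B$ with a facet $F\ne B$. Let $x\in B\setminus F$. Lemma~\ref{lem:d} gives $d(B)\ge d(B\setminus\{x\})+1\ge d(F)+1\ge2$.
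\end{proof}

\subsection{Cycles, cliques, and Loomis--Whitney queries}

Let $k\ge3$ and $X=\{x_1,\dots,x_k\}$. The \emph{cycle} has an atom on each pair $\{x_i,x_{i+1}\}$, with indices modulo $k$. The \emph{clique} has an atom on each pair of variables, and the \emph{Loomis--Whitney query} has one on each set of $k-1$ variables. All relation names are distinct, and the head is arbitrary.

\begin{theorem}\label{thm:families}
The load exponent is $2k/3$ for the cycle, $(k+1)/2$ for the clique, and $2$ for the Loomis--Whitney query. In each case the infimum is attained. Under the assumptions of Theorem~\ref{thm:main}, the optimal loads of positive plans are therefore $\tilde\Theta(m/p^{3/(2k)})$, $\tilde\Theta(m/p^{2/(k+1)})$ and $\tilde\Theta(m/p^{1/2})$.
\end{theorem}

\begin{proof}
We first show $\mu(\Q)=\mu(X)$. In a hinge decomposition, repeatedly contract a bag into a neighbour that contains it. This does not change the other adhesions. If a tree edge remained, its adhesion would be a subset of an atom whose removal disconnects the query. None of the three queries has such a set. So some bag equals $X$.

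\emph{Loomis--Whitney.} The lower bound follows from Theorem~\ref{thm:dichotomy}. Let $q\ge k$ be prime, and let $C\subseteq\mathbb F_q^k$ be defined by $\sum_jc_j=\sum_jjc_j=0$. It has density $q^{-2}$. On the facet without $x_i$, its members satisfy $\sum_{j\ne i}(j-i)c_j=0$, in which no coefficient vanishes. Hence every $C[S,z]$ lies in an affine hyperplane, and $C$ is $\frac1q$-thin.

\emph{Clique.} Write the symbol at $x_i$ as $(a_i,b_i)\in\mathbb F_2^2$. Let $C$ be defined by $a_1=\dots=a_k=0$ and $\sum_ib_i=0$. On each pair of variables two bits are fixed, and each symbol is determined by the others. So $C$ is $\frac14$-thin. Its density is $2^{-k-1}$, so its rate is $(k+1)/2$.

Conversely, average the function of Lemma~\ref{lem:d} over all permutations of $X$. Then $d(Y)=g(|Y|)$ for a convex $g$ with $g(0)=0$ and $g(2)\ge1$. Hence $g(k-1)\ge(k-1)/2$, and (D2) gives $g(k)\ge(k+1)/2$.

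\emph{Cycle.} Write the symbol at $x_i$ as $(a_i,b_i,c_i)\in\mathbb F_2^3$. Let $C$ be defined by $a_i=0$ and $c_i=b_{i+1}$ for all $i$. Each atom carries three independent equations, and each symbol is determined by its two neighbours. So $C$ is $\frac18$-thin. Its density is $2^{-2k}$, so its rate is $2k/3$. The matching lower bound is proved in Appendix~\ref{app:families}.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the optimal load exponent of parallel-correct positive plans for every conjunctive query, for inputs that are polynomially larger than the network. Constantly many rounds suffice to approach it. For cycles, cliques and Loomis--Whitney joins, the resulting load is polynomially larger than that of algorithms that count.

We do not know whether $\mu(\Q)$ is computable, or whether the infimum in its definition is always attained. It would also be interesting to determine the load when $m$ is close to $p$, and when only received messages are charged. Finally, the lower bound uses correctness on instances that may have more than $m$ facts. It does not cover plans that may err, or that only have to be correct up to a given input size.

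\appendix
\section*{Appendix}

\section{Preliminaries}

We use the following known results.

\begin{theorem}[Erd\H{o}s and Rado~\cite{ER60}]\label{thm:er}
Every family of more than $j!(r-1)^j$ sets of size $j$ contains $r$ distinct sets whose pairwise intersections are all equal.
\end{theorem}

\begin{theorem}[Rosati~\cite{Ros11}; see also {\cite[Proposition~1.1]{BGO14}}]\label{thm:rosati}
Consider a finite set of facts, a finite set of inclusion dependencies, and a Boolean CQ. If some possibly infinite structure contains the facts, satisfies the dependencies and falsifies the query, then so does some finite structure.
\end{theorem}

We also use three standard inequalities.
\begin{itemize}
\item \emph{Chernoff.} If $Y$ is a sum of independent variables in $[0,w]$ and $a\ge6\,\mathbb E[Y]$, then $\Pr[Y\ge a]\le2^{-a/w}$.
\item \emph{McDiarmid.} If $Y$ is a function of $j$ independent variables, each of which can change it by at most $c$, then $\Pr[Y\ge\mathbb E[Y]+a]\le\exp(-2a^2/(jc^2))$ for $a>0$. The same bound holds for the lower tail.
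\item \emph{Paley--Zygmund.} If $Y\ge0$, then $\Pr[Y\ge\mathbb E[Y]/2]\ge\mathbb E[Y]^2/(4\,\mathbb E[Y^2])$.
\end{itemize}

\section{Proofs for Section~\ref{sec:pc}: Parallel-Correctness in Many Rounds}\label{app:pc}

\subsection{Proof of Lemma~\ref{lem:template}}

We use a relation $W_S$ with attributes $S$ for each nonempty $S\subseteq X$, and relations $\mathit{Root}$ and $U_\cS$, for $\cS\in\fT$, with attributes $X$. For all $\cS\in\fT$ and $S\in\cS$, we impose the inclusion dependencies
\[
U_\cS[S]\subseteq W_S\qquad\text{and}\qquad W_S\subseteq U_\cS[S].
\]
The initial facts are $U_\cS(w^\cS)$ and $\mathit{Root}(w^\cS)$, for $\cS\in\fT$, where the tuples $w^\cS$ consist of pairwise distinct constants. Let $\psi$ be the Boolean CQ stating that some solution agrees on the head variables with some tuple of $\mathit{Root}$.

Consider a finite structure that contains the initial facts, satisfies the dependencies and falsifies $\psi$. Let $K$ be its universe. Every tuple of $U_\cS$ is an $\cS$-tuple. This gives (T2), and (T1) for nonempty $S$. For $S=\emptyset$, (T1) is witnessed by $w^\cS$. By Theorem~\ref{thm:rosati}, it therefore suffices to construct a possibly infinite structure of this kind.

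We build a tree whose vertices $v$ carry a shape $\cS_v\in\fT$ and a tuple $c_v$ on $X$. Start with one vertex $(\cS,w^\cS)$ for each $\cS\in\fT$, and connect these vertices by a path whose edges are labelled $\emptyset$. Recursively, for each vertex $v$, each $S\in\cS_v$ and each $\cS'\in\fT$ with $S\in\cS'$, attach a new neighbour by an edge labelled $S$. Its shape is $\cS'$, and its tuple agrees with $c_v$ on $S$ and has fresh values elsewhere. This tree has three properties:
\begin{itemize}
\item adjacent tuples agree exactly on the label of their edge;
\item a nonempty label belongs to the shapes of both ends; and
\item for each variable $x$ and value $a$, the vertices $v$ with $c_v(x)=a$ are connected.
\end{itemize}
Put $U_\cS=\{c_v\mid\cS_v=\cS\}$ and $W_S=\{c_v|_S\mid S\in\cS_v\}$, and let $\mathit{Root}$ contain only the initial tuples. The dependencies hold.

Suppose that $\psi$ holds, with solution $w$, and put $B_v=\{x\mid c_v(x)=w(x)\}$. Some initial vertex $v_0$ has all head variables in its bag. For each atom $A$ there is a vertex $v_A$ with $\vars(A)\in\cS_{v_A}$ and $\vars(A)\subseteq B_{v_A}$. So the finite subtree spanned by $v_0$ and the $v_A$ is a tree decomposition of $\Q$.

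Let $v$ be one of its vertices. A nonempty adhesion at $v$ is contained in the label of its edge, which belongs to $\cS_v$. If $v=v_A$, the trace of $A$ on $B_v$ is $\vars(A)\in\cS_v$. If $v\ne v_A$, that trace is contained in the adhesion with the neighbour of $v$ towards $v_A$. Hence every port of $v$ is contained in a member of $\cS_v$. So $\fT$ is sufficient, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:closure}}

Identify a sorted tuple with the set of its values. The minimal elements of $\cl(\cA)$ on a given set $S$ contain no sunflower, since its kernel would be a smaller element. By Theorem~\ref{thm:er}, there are at most $k!\,r^k$ of them. This proves the first statement.

For each $\tau\in\cl(\cA)\setminus\cA$, fix a sunflower in $\cl(\cA)$ with kernel $\tau$. There are at most $(n+1)^k$ such $\tau$. Suppose that the members of the sunflower are tuples on $S$ and that $\tau$ is a tuple on $S_0$. The colours of the $r$ members on $S\setminus S_0$ are independent and uniform. So the probability that some element of $K^{S\setminus S_0}$ does not appear among them is at most $|K|^k\exp(-r/|K|^k)$.

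Assume that this happens for no $\tau$. We show that $\chi$ is good, by downward induction on the size of the domain of $\tau$. Let $w$ extend $\chi\circ\tau$. If $\tau\in\cA$, take $V=\tau$. Otherwise $w$ extends $\chi\circ\sigma$ for some member $\sigma$ of the sunflower of $\tau$, and the induction hypothesis applies to $\sigma$.\qed

\section{Proofs for Section~\ref{sec:load}: Optimal Load}\label{app:load}

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $C_0\subseteq\Sigma_0^B$ be $\eps_0$-thin with density $\sigma_0\ge\eps_0^\nu$. Note that $\sigma_0\le\eps_0<1$. Let $j$ be maximal with $\sigma_0^j\ge8k\ln p/p$. The $j$-fold product $C_1$ of $C_0$, over the alphabet $\Sigma_0^j$, is $\eps_0^j$-thin and has density $\sigma_0^j$. Put $\eps=2\eps_0^j$. Then
\[
16k\ln p/p\ \le\ \eps\ =\ O\big((\log p/p)^{1/\nu}\big).
\]

We next change the alphabet to $\Sigma=\mathbb Z/p^3\mathbb Z$. Choose independent random maps $\phi_x:\Sigma\to\Sigma_0^j$, for $x\in B$, and let $C=\phi^{-1}(C_1)$. Its expected density is $\sigma_0^j$. The set $C[S,z]$ is contained in $\phi^{-1}(C_1[S,\phi(z)])$. Conditioned on $\phi(z)$, the latter has expected density at most $\eps_0^j$.

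Each of these densities depends on at most $kp^3$ independent choices, and one choice changes it by at most $p^{-3}$. By McDiarmid's inequality, it deviates from its mean by $1/p$ or more with probability at most $2\exp(-2p/k)$. There are at most $2^kp^{3k}$ pairs $(S,z)$. So, for large $p$, some choice makes $C$ an $\eps$-thin set of density at least $4k\ln p/p$.

Finally, let the sets $C_\kappa$ be independent uniformly random translates of $C$ in the group $\Sigma^B$. They are $\eps$-thin. A given cell is uncovered with probability at most $p^{-4k}$. For a facet $F$, the projection of $C$ to $F$ has density at most $\eps$. By the Chernoff bound, a given tuple in $\Sigma^F$ violates (ii) with probability at most $2^{-6\eps p}\le p^{-4k}$. A union bound over these at most $(2^k+1)p^{3k}$ events completes the proof.\qed

\section{Proofs for Section~\ref{sec:families}: Families of Queries}\label{app:families}

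\subsection{The lower bound for cycles in Theorem~\ref{thm:families}}

Average the function $d$ of Lemma~\ref{lem:d} over the rotations of the cycle. We write $i$ for $x_i$, and let $s$ be the common value of $d$ on singletons. By supermodularity, (D1) and (D2), adding a new variable to a set increases $d$
\begin{itemize}
\item by at least $s$ in any case;
\item by at least $1-s$ if one of its neighbours is present; and
\item by at least $1$ if both are.
\end{itemize}
Adding $1,2,\dots,k$ in this order gives $d(X)\ge k-1-(k-3)s$. This is at least $2k/3$ if $k=3$ or $s\le1/3$. For the remaining case, it suffices to show that $2d(X)\ge k(1+s)$ for $k\ge4$.

For even $k$, add first the even and then the odd variables. For odd $k\ge5$, we adapt the index coding bound for odd cycles from~\cite{BKL13}. Adding the middle variable last shows that $d(\{1,2,3\})$ and $d(\{2,3,4\})$ are at least $2s+1$. By supermodularity,
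\[
d(\{1,2,3,4\})+d(\{2,3\})\ \ge\ 4s+2 .
\]
Starting from $\{1,2,3,4\}$, add $6,8,\dots,k-1$ and then $5,7,\dots,k$. Starting from $\{2,3\}$, add $5,7,\dots,k$ and then $4,6,\dots,k-1$ and $1$. This gives
\[
d(X)\ge d(\{1,2,3,4\})+\tfrac{k-5}2\,s+\tfrac{k-3}2,\qquad
d(X)\ge d(\{2,3\})+\tfrac{k-3}2\,s+\tfrac{k-1}2 .
\]
Together, the three inequalities yield $2d(X)\ge k(1+s)$.\qed

\end{document}
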